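# False Self-Expression under Time Warping with Application to Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional subspace clustering links a time series to a few others whose time warps combine linearly to reproduce it. We ask how well this can be done by series that have nothing to do with it, and answer the question for independent Brownian paths. The least uniform error with which one of $k$ paths can be written as a linear combination of arbitrary warps of the others is $\exp(-k^{2+o(1)})$, and it is never zero. Two consequences follow. For subspaces with Brownian bases, every sparsest exact self-expression stays inside the correct cluster, although all principal angles vanish. For random walks of length $T$, about $\sqrt{\log T}$ unrelated series are necessary and sufficient to imitate a given one almost down to the size of a single step.

## 1. Introduction

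Sparse subspace clustering writes each sample as a linear combination of a few others and treats those as its neighbors (Elhamifar & Vidal, 2013). Bahadori et al. (2015) extend this idea to functional data. Their *Functional Subspace Clustering* (FSC) lets every term of the combination be deformed separately, and for time series the deformations are warps of the time axis.

The method needs related samples to express one another, which Bahadori et al. prove when the deformations form a group of linear maps. It also needs unrelated samples to fail to do so. This second requirement is less clear, because each term brings an entire unknown function into the regression. With two terms there are already two unknown warps and only one equation at each time. Bahadori et al. warn that the deformations must be restricted, but the power of the unrestricted regression does not appear to have been determined.

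In this paper, we ask: *how accurately can a time series be reproduced by a linear combination of warps of unrelated series?* For $k$ independent Brownian paths the answer is $\exp(-k^{2+o(1)})$. Exact imitation is therefore impossible, while approximate imitation improves faster than geometrically in the number of terms.

A heuristic explains the exponent. To correct the residual at time scale $\lambda$, each path must be shifted by about $\lambda$. A window of length $m\lambda$ imposes about $m$ equations on the $k$ shifts, so the windows can have length up to about $k\lambda$. One scale then changes the slope of each warp by about $1/k$. These changes add in squares, so about $k^2$ scales can be corrected before the warps stop being increasing.

Section 3 states the results, and Section 4 describes the construction behind the upper bound. The proofs are in the appendices.

## 2. Related Work

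**Subspace clustering.** For independent linear subspaces, sparse representations use only the correct subspace (Elhamifar & Vidal, 2013). Dyer et al. (2013) give geometric conditions for greedy selection, and Bahadori et al. (2015) adapt them to deformed subspaces with a positive principal angle. We prove an independence statement for the full group of warps, where that angle is zero. Work on low-rank curve registration (Wagner & Kneip, 2019; Chakraborty & Panaretos, 2021) applies one warp to a whole linear combination, whereas here each term has its own.

**Paths in random level sets.** A tuple of warps is a monotone path in $[0,1]^k$. Our problem asks how small the additive Brownian motion $\sum_j\beta_jB_j(x_j)$ can remain along such a path. The closest earlier result is due to Dalang & Mountford (1996), who show that arcs in level sets of the two-parameter Brownian sheet are nowhere differentiable. The impossibility of exact imitation is in the same spirit. Without monotonicity, level sets of additive Brownian motion do contain curves (Dalang & Mountford, 2001). Other problems of scheduling sequences against one another are studied by Brightwell & Winkler (2009) and Basu & Sly (2014). We know of no earlier rate in $k$, in either direction.

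**Techniques.** Our lower bound follows the strategy of Talagrand's (2014) proof of the matching theorem of Leighton & Shor (1989): square summability across scales, as in Jones (1990), improves a chaining bound. The nets use nonlinear approximation in the style of Birman & Solomyak (1967). The upper bound combines the method of conditional expectations, Banaszczyk's (1998) vector balancing theorem, and the use of orthogonal moves in balancing games (Spencer, 1977).

## 3. Self-Expression under Time Warping

### 3.1. Data Model

A *warp* is an increasing homeomorphism of $[0,1]$. As in FSC, a finite set $\Phi_\ell$ of basis functions defines the deformed subspace

$$S_\ell=\{X\circ h:\ X\in\operatorname{span}\Phi_\ell,\ h\text{ a warp}\}.$$

A *self-expression* of a sample $X$ by other samples $X_j$ is a finite identity

$$X=\sum_j\beta_j\,X_j\circ h_j. \tag{1}$$

Warps form a group, so (1) has a solution within the cluster of $X$ whenever the unwarped versions of its other members span $\operatorname{span}\Phi_\ell$.

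For smooth data, (1) can also hold for the wrong reason. If $X$ is $C^1$ with $X(0)=0$, then $X(t)=(X(t)+ct)-ct$ is a difference of strictly increasing functions for large $c$. Any two continuous, strictly increasing samples that start at zero therefore express $X$ exactly. We study rough data, modeled by independent standard Brownian motions $B_1,B_2,\dots$ on $[0,1]$.

### 3.2. The Imitation Error

Define

$$e_k=\inf_{\beta_j\in\mathbb R,\ h_j\text{ warps}}\Big\|B_1-\sum_{j=2}^k\beta_j\,B_j\circ h_j\Big\|_\infty. \tag{2}$$

The coefficients and warps may depend on all the paths. This is the FSC regression on unrelated samples, measured in the warp-invariant uniform norm.

In $L^2$ the unconstrained problem is degenerate. As $\beta\to\infty$, the path $\beta B_2$ crosses any bounded interval arbitrarily often. A warp can linger at chosen points, so a single term approximates every step function. Our lower bound does extend to $L^2$ when the coefficients are bounded.

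### 3.3. Analysis

**Theorem 1.** *(a) For every $k\ge2$, $e_k>0$ almost surely. With an absolute constant $C$,*

$$\mathbb P\big(e_k\ge e^{-Ck^2}\big)\ge1-\exp(-2^{k^2}).$$

*The same holds for the $L^2$ error under the constraint $\sum_j\beta_j^2\le R$, with $C$ depending on $R$.*

*(b) For every $\epsilon>0$, $\mathbb P\big(e_k\le\exp(-k^{2-\epsilon})\big)\to1$ as $k\to\infty$. This bound is achieved with $1/2\le|\beta_j|\le2$ and with warps whose slopes lie in $[1/8,8]$.*

The next theorem describes all exact linear relations among warps of Brownian paths, including relations that use the same path many times. They hold only through formal cancellation.

**Theorem 2.** *Let $\mathbf B=(B_1,\dots,B_d)$. Almost surely, for all $n$, all $\alpha_1,\dots,\alpha_n\in\mathbb R^d$ and all warps $h_1,\dots,h_n$,*

$$\sum_i\langle\alpha_i,\mathbf B\circ h_i\rangle\equiv0\quad\Longleftrightarrow\quad\sum_{i:\,h_i(t)=x}\alpha_i=0\ \text{ for all }t,x\in[0,1].$$

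**Corollary 3.** *Suppose that the basis functions of all the subspaces are independent Brownian paths. Almost surely, in every self-expression (1) of a sample in $S_\ell$, the terms from each other subspace sum to zero. In particular, a self-expression with the fewest terms uses only samples from $S_\ell$.*

For sampled data, define $e_{k,T}$ by (2), with the $B_j$ replaced by the linear interpolants of independent random walks with $T$ standard Gaussian steps.

**Corollary 4.** *Let $T\to\infty$. With probability tending to one, $e_{k,T}\ge T^{1/2-o(1)}$ if $k=o(\sqrt{\log T})$, whereas $e_{k,T}\le C(\log T)^{1+\epsilon}$ if $k=\lceil(\log T)^{1/2+\epsilon}\rceil$ for a fixed $\epsilon>0$.*

**Discussion.** Corollary 3 is out of reach of conditions based on the FSC principal angle. Every nonzero continuous function has warps converging in $L^2$ to a nonzero constant, so all these angles are zero. The corollary concerns exact solutions for noiseless data and makes no claim about greedy selection.

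A large pool of candidate neighbors barely helps an imitation. By a union bound, the lower bound in Theorem 1(a) holds with high probability for all choices of $k$ paths among $\exp(2^{k^2}/(2k))$. The number of terms matters far more, and Corollary 4 locates the level at which a small residual stops being evidence of a relationship.

## 4. Multiscale Warping

We construct the warps of Theorem 1(b) by defining a random warp and then fixing its variables from coarse to fine. The procedure is an existence proof, and we do not analyze its running time.

### 4.1. A Random Warp

Fix $\epsilon\in(0,1/10)$ and an integer $A=A(\epsilon)\ge10$, chosen in Lemma 8. For large $k$, put

$$m=\lceil k^{1-\epsilon}\rceil,\quad L=\lceil k^{2-3\epsilon}\rceil,\quad r=\lceil6\log_Ak\rceil,\quad p=\frac2{1-\epsilon},\quad\lambda_n=A^{-n}.$$

We first send the endpoints to infinity. Let $\tau(x)=1/(1+e^{-x})$, $f_j=B_j\circ\tau$ and $w=\sqrt{\tau'}$. Then $w\le1$ and $w(x+d)\le e^{|d|/2}w(x)$. An increasing homeomorphism $h$ of $\mathbb R$ gives the warp $\tau\circ h\circ\tau^{-1}$.

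The *cells* of level $n$ are the intervals $[im\lambda_n,(i+1)m\lambda_n]$, $i\in\mathbb Z$. We use two kinds of *bumps*.

- A *tent* $\chi$ of level $n$ is the hat function of height one on the union $I$ of two adjacent cells. Write $I^+$ and $I^{++}$ for $I$ enlarged by one and by two cells on each side. We use the tents of levels $1,\dots,L$ centered in $[-k^3,k^3]$.
- A *plateau* $\kappa$ of level $n$ and index $i\in\mathbb Z$ equals $1$ where $|t/(k^3\lambda_n)-i|\le0.6$, equals $0$ where this quantity is at least $0.8$, and is linear in between. We use the plateaus of levels $1,\dots,L+1$ whose supports meet $[-2k^3,2k^3]$.

Tents will cancel the residual. Plateaus, whose slopes are negligible, will keep the paths from reaching atypical stretches simultaneously.

Take independent uniform signs $s_\chi$ and independent uniform variables $U_\kappa\in[-1,1]$. Writing $\lambda_\chi,\lambda_\kappa$ for the scale of a bump's level, set

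$$h(t)=t+\sum_\chi\lambda_\chi\iota_\chi s_\chi\chi(t)+\sum_\kappa\lambda_\kappa U_\kappa\kappa(t). \tag{3}$$

The switches $\iota_\chi$ are defined recursively. Let $u^n$ be the derivative of the tent terms of levels at most $n$, with $u^n=0$ for $n\le0$. A tent of level $n$ has $\iota_\chi=1$ if $|u^{n-1}|\le1/4$ almost everywhere on $I$, and $\iota_\chi=0$ otherwise.

Order the bumps of levels $1,\dots,L$ by level, breaking ties arbitrarily. *Revealing* a tent fixes $s_\chi$. Revealing a plateau fixes which of $A^L$ equal subintervals of $[-1,1]$ contains $U_\kappa$. A *history* is an initial sequence of such outcomes. We use three properties.

**(P1)** Always $1/2\le h'\le2$ and $|h(t)-t|\le1/3$. Indeed, $|u^n|\le1/4+2/m$, the plateaus contribute slope $O(L/k^3)$, and level $n$ moves a point by at most $3\lambda_n$.

**(P2)** If a history contains all levels below $n\le L+1$, any two compatible warps differ by at most $12\lambda_n$. The levels from $n$ on contribute at most $6\lambda_nA/(A-1)$, and the hidden parts of earlier plateaus at most $4A^{-L}/(A-1)$.

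**(P3)** Call a bump *near* a set if its support is less than one cell of its own level away. The restriction of $h$ to a set depends only on the variables of bumps near it, and $\iota_\chi$ depends only on those near $I$. Indeed, a level-$n$ tent acts through chains of overlapping finer tents, whose total length is at most $\sum_{l>n}2m\lambda_l<m\lambda_n$.

### 4.2. Selecting the Warps

Give each path its own copy $h_j$ of (3). We write $\mathsf E$ for the mean over the unrevealed variables, with the Brownian paths fixed, and call it the *forecast*. Set

$$\beta_j=1-B_j(1)\frac{\sum_iB_i(1)}{\sum_iB_i(1)^2},\qquad F=\sum_{j=1}^k\beta_j\,\mathsf E[f_j\circ h_j].$$

Then $\sum_j\beta_jB_j(1)=0$, and $\max_j|\beta_j-1|\to0$ in probability. For a union $J$ of cells of level $n$, with $\lambda=\lambda_n$, define

$$|F|_J=\Big(\frac1{m\lambda}\int_J|F/w|^p\Big)^{1/p},\qquad\|F\|_J=\lambda^{-1/2}|F|_J+\lambda^{1/2}|F'|_J.$$

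Given the history just before a tent $\chi$, its *effect* on a function $f$ is

$$D_\chi f=\tfrac12\big(\mathsf E[f\circ h\mid s_\chi=1]-\mathsf E[f\circ h\mid s_\chi=-1]\big).$$

By (P3) it vanishes outside $I^+$. We write $D_{\chi,j}$ for the effect on $f_j$ under the history of path $j$.

A tent of level $n$ is *alerted* at the start of level $\max(1,n-r)$. At that time $u_j^{n-r-1}$ is known and is constant on each of the two cells of $I$. Let $\mathbf u_j\in\mathbb R^2$ be these two values, and let $z_j=\iota_{\chi,j}\mathbf u_j$. Finally put $\eta=\sqrt{m/k}\,\log^3k$.

**Algorithm 1: Multiscale warping.**

For $n=1,\dots,L$, let $G$ be the current $F$, and process the bumps of level $n$ in order.

1. For a plateau, give the $k$ outcomes their uniform laws.
2. For a tent $\chi$, give the $k$ signs the means $a_j$ that solve
$$\min_a\Big\|\chi G+\sum_ja_j\beta_jD_{\chi,j}\Big\|_{I^+}\quad\text{subject to}\quad|a_j|\le\eta,\quad\sum_ja_jz_j=0. \tag{4}$$
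3. Use Lemma 10 to select outcomes that keep the sums listed in Appendix C.3 close to their means. For a tent, also require $|\sum_js_{\chi,j}z_j|\le C$.

Return any $h_1,\dots,h_k$ compatible with the final histories.

**Discussion.** The linear constraint in (4) makes each change of the slope vector nearly orthogonal to its current value. Slope changes therefore add in squares at *every* time, which is what permits nearly $k^2$ levels.

## 5. Conclusion and Future Work

We determined the exponent that governs how well warped Brownian paths imitate an unrelated one. Exact self-expression respects the clusters under arbitrary warps, but approximate self-expression becomes uninformative at a very small sparsity level.

Our bounds on $\log(1/e_k)$ differ by a factor $k^{o(1)}$, and we do not know whether the true order is exactly $k^2$. It also remains open whether greedy selection can beat a geometric rate, and what the exponent is for fractional Brownian motion.

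## A. Proof of Theorem 1(a)

A *partial warp* is a continuous strictly increasing map $h:[0,1]\to[0,1]$, not necessarily onto. We represent it by its inverse $g(x)=|\{t:h(t)\le x\}|$, which is continuous and nondecreasing with $g(0)=0$ and $g(1)=1$. Let $\mathcal G$ be the set of these inverses.

**Lemma 5.** *There are maps $\pi_n:\mathcal G\to\mathcal G$, each taking at most $\exp(C2^n)$ values, such that $\sum_{n\ge0}4^n\|g-\pi_ng\|_2^2\le C$ for every $g\in\mathcal G$.*

*Proof.* The slopes $v_l$ of the linear interpolants of $g$ on the grids $2^{-l}\mathbb Z$ form a nonnegative martingale of mean one on $[0,1]$. The difference $\Delta_l=v_{l+1}-v_l$ is a combination of the $2^l$ Haar functions of level $l$, normalized to have values $\pm1$ on their supports. Moreover, $g(x)=x+\sum_l\int_0^x\Delta_l$.

By Burkholder's (1973) weak-type inequality, $S=(\sum_l\Delta_l^2)^{1/2}$ satisfies $|\{S>z\}|\le3/z$. Minkowski's inequality with exponent $5/2$ then gives

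$$\sum_l\|\Delta_l\|_{4/5}^2\le\|S\|_{4/5}^2\le C.$$

Let $\theta_l$ be the least integer power of two that is at least $\max(\|\Delta_l\|_{4/5},2^{-l})$. Then $\sum_l\theta_l^2\le C$.

Fix $n$. Round the coefficients of $\Delta_l$ toward zero to multiples of $b_l=\theta_l2^{3(l-n)/2}$, and integrate to obtain a function $\tilde g$. The $L^2$ error in $\Delta_l$ is at most $b_l$. Since $\min(|c|,b)^2\le|c|^{4/5}b^{6/5}$, it is also at most $\theta_l2^{9(l-n)/10}$. Integration multiplies the norm of a level-$l$ Haar sum by at most $2^{-l}$. Hence

$$2^n\|g-\tilde g\|_2\le\sum_l2^{-|l-n|/10}\theta_l,$$

and by Young's inequality the right side has bounded $\ell^2$ norm in $n$.

We now count the possible $\tilde g$. The integer multipliers $z_1,\dots,z_{2^l}$ at level $l$ satisfy $\sum_i|z_i|^{4/5}\le M_l:=2^{n-(l-n)/5}$. They vanish for $l>6n$, and $(\theta_l)_{l\le6n}$ has at most $(6n+C)^{6n+1}$ values. For any $s>0$, the number of multiplier vectors at level $l$ is at most

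$$e^{sM_l}\Big(\sum_{z\in\mathbb Z}e^{-s|z|^{4/5}}\Big)^{2^l}.$$

For $l\le n$, take $s=2^l/M_l$, which bounds the logarithm by $C2^l(1+n-l)$. For $l>n$, take $s=l-n$, which bounds it by $(l-n)M_l+C2^n(2/e)^{l-n}$. These bounds sum to at most $C2^n$.

Finally, replace each $\tilde g$ by an element of $\mathcal G$ that is nearest to it up to $4^{-n}$. The resulting error is at most $2\|g-\tilde g\|_2+4^{-n}$. ∎

**Proposition 6.** *Let $v\in(0,1]$, and let $q\ge k^2$ be an integer. With probability at least $1-\exp(-2^q)$,*

$$\Big\|\sum_{j=1}^k\beta_jB_j\circ h_j-c\Big\|_{L^1}\ge e^{-C_vq}$$

*for all $c\in\mathbb R$, all unit vectors $\beta$, and all partial warps such that $\sum_j\beta_j^2h_j(t)-vt$ is nondecreasing.*

*Proof.* Write $x=(\beta,g_1,\dots,g_k)$ and $Z_x=\sum_j\beta_jB_j\circ h_j$. Obtain $x_n$ by applying $\pi_n$ to each $g_j$ and rounding $\beta$ to a $4^{-n}$-net of the sphere. Then $x_n$ lies in a deterministic set $\mathcal N_n$ of size at most $\exp(Ck2^n)$. By Lemma 5, the numbers

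$$\delta_n=2^n\Big(\sum_j\beta_j^2\|g_j-\pi_ng_j\|_2^2\Big)^{1/2}+2^{-n}$$

satisfy $\sum_n\delta_n^2\le C$.

Fix $n\ge q$ and set $N=\Gamma k2^n$, where the integer $\Gamma=\Gamma(v)$ is large. Let $\Psi_i$ be the hat function of height one on $[(i-1)/N,i/N]$, and define

$$Y_i(x)=-\int_0^1\Psi_i'Z_x,\qquad i=1,\dots,N.$$

Let $W$ be the white noise on $L^2([0,1];\mathbb R^k)$ generated by the $B_j$. For fixed $x$, stochastic Fubini gives $Y_i(x)=W(\phi_i^x)$, where $\phi_i^x=(\beta_j\Psi_i\circ g_j)_j$.

For $\sigma\in\{\pm1\}^N$, put $\phi^x_\sigma=\sum_i\sigma_i\phi_i^x$. The function $\sum_i\sigma_i\Psi_i$ is bounded by $1$ and is $2N$-Lipschitz, so for every $l$,

$$\|\phi_\sigma^x\|\le1,\qquad\|\phi_\sigma^x-\phi_\sigma^{x_l}\|\le2N2^{-l}\delta_l. \tag{5}$$

In particular, $\|Y(x)\|_1=\max_\sigma W(\phi_\sigma^x)$ is a $1$-Lipschitz function of the noise.

Let $\gamma=\sqrt{2v/(3\pi)}$. For large $\Gamma$, Gaussian concentration and a union bound show that the following hold for all $n\ge q$, with probability at least $1-\exp(-2^q)$.

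- For all $z\in\mathcal N_n$,
$$\|Y(z)\|_1\ge\sqrt{2/\pi}\sum_i\|\phi_i^z\|-\gamma\sqrt N/4.$$
- For all $l\ge n$, $z\in\mathcal N_l$, $z'\in\mathcal N_{l+1}$ and $\sigma$,
$$|W(\phi_\sigma^z-\phi_\sigma^{z'})|\le C\sqrt{\Gamma k2^l}\,\|\phi_\sigma^z-\phi_\sigma^{z'}\|.$$

Now let $x$ satisfy the hypothesis. Then $\|\phi_i^x\|^2=\sum_j\beta_j^2\int\Psi_i^2\,dh_j\ge v/(3N)$. Averaging the square of the second bound in (5) over $\sigma$ and using Cauchy–Schwarz gives

$$\sum_i\|\phi_i^x-\phi_i^{x_n}\|\le2\Gamma k\delta_n\sqrt N.$$

Also $Y(x_l)\to Y(x)$ pathwise, because the $L^1$ distance between two partial warps equals that between their inverses. Telescoping along $x_n,x_{n+1},\dots$ yields

$$\|Y(x)\|_1\ge\sqrt N\Big(\frac{3\gamma}4-C\Gamma k\sum_{l\ge n}2^{-(l-n)/2}\delta_l\Big).$$

The last sum has bounded $\ell^2$ norm as a sequence in $n$. So for some $n\in[q,q+C_vk^2]$ the bracket is at least $\gamma/2$. Since $\|Y(x)\|_1\le2N\|Z_x-c\|_{L^1}$, we conclude that $\|Z_x-c\|_{L^1}\ge\gamma/(4\sqrt N)\ge e^{-C_vq}$. ∎

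*Proof of Theorem 1(a).* For a unit vector $\beta$ and warps $h_j$, the function $\sum_j\beta_j^2h_j$ is itself a warp. Composing with its inverse preserves the uniform norm and gives the hypothesis of Proposition 6 with $v=1$. On the event of that proposition, homogeneity gives

$$\Big\|\sum_j\beta_jB_j\circ h_j\Big\|_\infty\ge e^{-Cq}\|\beta\|_2\quad\text{for all }\beta\text{ and all warps}. \tag{6}$$

The full coefficient vector in (2) has norm at least one. Take $q=k^2$ for the probability bound, and let $q\to\infty$ for almost sure positivity. For the $L^2$ statement, keep the original clock. The unwarped term $B_1$ then supplies the hypothesis with $v=1/(1+R)$. ∎

## B. Proofs of Theorem 2 and the Corollaries

*Proof of Theorem 2.* Grouping terms by the value of $h_i(t)$ proves the implication from right to left.

For the converse, note first that almost surely no nontrivial combination of partial warps of finitely many independent Brownian motions, with one term for each motion, is constant. To see this, normalize $\beta$ and change the clock so that $\sum_j\beta_j^2h_j$ is affine. Then apply Proposition 6 with $v=1,1/2,1/3,\dots$ and $q\to\infty$. We use this fact for the rescaled increments of the coordinates of $\mathbf B$ on every finite family of disjoint rational intervals. There are only countably many such families.

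Suppose the relation holds. Remove from $(0,1)$ the boundaries of the finitely many closed sets $\{h_i=h_{i'}\}$, leaving a dense open set $O$. On a small closed interval around $t\in O$, any two of the warps are identical or have disjoint images. We can enclose the distinct images in disjoint rational intervals.

Group the identical warps. By the fact just proved, the sum of the $\alpha_i$ in each group is zero. This is the claim for $t\in O$.

Any other $t$ is a limit of points of $O$ that all induce the same partition of the indices. By continuity, that partition refines the one at $t$, so the claim holds at $t$ too. ∎

*Proof of Corollary 3.* Let $\mathbf B$ list all the basis functions, and move both sides of (1) to the left. Each resulting $\alpha_i$ is supported on the coordinates of one subspace. The condition in Theorem 2 is coordinatewise, so it holds for each subspace separately. The terms from other subspaces thus sum to zero and can be deleted. ∎

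*Proof of Corollary 4.* Realize the walks as the interpolants of $\sqrt TB_j$ on the grid of mesh $1/T$. For $k\le T$, all interpolation errors are at most $C\sqrt{\log T}$ with probability tending to one. For the lower bound, use (6) with $q\to\infty$ and $k^2\le q=o(\log T)$. The residual is then at least

$$\|\beta\|_2\big(\sqrt Te^{-Cq}-C\sqrt{k\log T}\big)\ge T^{1/2-o(1)}.$$

For the upper bound, Theorem 1(b) gives $e_{k,T}\le o(1)+Ck\sqrt{\log T}$. ∎

## C. Proof of Theorem 1(b)

Constants may now depend on $\epsilon$ and $A$ unless they are called absolute. When a tent of level $n$ is fixed, $\lambda$ means $\lambda_n$. The $\zeta_i$ denote independent standard Gaussian variables. The process $f=B\circ\tau$ has Cameron–Martin norm $\|\varphi\|_{\mathcal H}^2=\int(\varphi'/w)^2$.

### C.1. The Effect of a Tent

Let $H^n$ be the mean of $h$ given the levels below $n$. Define the *roughness* of $f$ at a tent $\chi$ of level $n$ by

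$$R_\chi=\Big(\frac1{m\lambda}\int_{H^n(I^+)}\omega_n^p\Big)^{2/p},\qquad\omega_n(x)=\frac{\operatorname{osc}(f;[x-12\lambda,x+12\lambda])}{w(x)\sqrt\lambda},$$

where $\operatorname{osc}$ is the maximum minus the minimum. By Brownian scaling, each moment of $\omega_n(x)$ is bounded uniformly in $n$ and $x$. The same therefore holds for $R_\chi$ under any fixed history.

**Lemma 7.** *Let $F_1,F_2$ be forecasts of $f\circ h$ under two histories that contain, and agree on, all levels below $n$, and contain nothing beyond level $n$. Then $\|F_1-F_2\|_{I^+}^2\le CR_\chi$ for every tent $\chi$ of level $n$. In particular, $\|D_\chi f\|_{I^+}^2\le CR_\chi$.*

*Proof.* Some plateau of level $n+1$ equals one in a neighborhood of $t\in I^+$. There $h=\tilde h+\lambda_{n+1}U$, with $U$ uniform and independent of $\tilde h$ and of the history. Integrating over $U$ and differentiating gives, almost everywhere,

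$$F_i'=\mathsf E\Big[\tilde h'\,\frac{f(\tilde h+\lambda_{n+1})-f(\tilde h-\lambda_{n+1})}{2\lambda_{n+1}}\Big]. \tag{7}$$

By (P1) and (P2), both $|F_1(t)-F_2(t)|$ and $\lambda|F_i'(t)|$ are at most $Cw(t)\sqrt\lambda\,\omega_n(H^n(t))$. Integrate and substitute $x=H^n(t)$. ∎

Call a Lipschitz function $G$ *admissible* for $\chi$ if, on each cell $J\subset I^{++}$,

$$\lambda^{-1/2}|G|_J\le8A,\qquad\lambda^{1/2}|G'|_J\le8A^{-\epsilon/2}. \tag{8}$$

Let $\mathcal Y_\chi$ be the set of linear functionals $y$ of norm at most one for $\|\cdot\|_{I^+}$ such that $y(\chi G)\ge1$ for some admissible $G$.

**Lemma 8.** *If $A$ is large enough, there is $c>0$ with the following property. For every $y\in\mathcal Y_\chi$ and every fixed history just before $\chi$ with $\iota_\chi=1$, the centered Gaussian variable $y(D_\chi f)$ has standard deviation at least $\rho:=c/\sqrt m$.*

*Proof.* Let $G$ be admissible with $y(\chi G)\ge1$, and let $H=\mathsf Eh$. Each sign is independent of its own switch, so unrevealed tent terms have mean zero. Hence $\mathsf E[h\mid s_\chi=\pm1]=H\pm\lambda\chi$.

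Define $\varphi$ by $\varphi(-\infty)=0$ and $\varphi'=\lambda^{-1}G\circ H^{-1}$ on $H(I^{++})$, with $\varphi'=0$ elsewhere. By (P1) and (8), $\|\varphi\|_{\mathcal H}\le CA\sqrt m$.

For $t\in I^+$, put $V(t)=\int_{t-24\lambda}^{t+24\lambda}|G'|$. If $|x-H(t)|\le12\lambda$, then $|\varphi'(x)-G(t)/\lambda|\le V(t)/\lambda$. Inserting this into the forecasts of $\varphi(h)-\varphi(H)$ and of $\varphi'(h)h'$ gives

$$|D_\chi\varphi-\chi G|\le12V,\qquad|(D_\chi\varphi)'-\chi'G|\le2V/\lambda.$$

By Minkowski's inequality, $|V|_{I^+}$ is at most an absolute constant times $\lambda|G'|_{I^{++}}$. So (8) gives $\|D_\chi\varphi-\chi G\|_{I^+}\le C_0A^{-\epsilon/2}$ with $C_0$ absolute.

Fix $A$ so that this is at most $1/2$. Then $y(D_\chi\varphi)\ge1/2$, and the standard deviation is at least $y(D_\chi\varphi)/\|\varphi\|_{\mathcal H}$. ∎

Let $\psi(z)=\min(1,\max(0,z/\rho))$. For each fixed history just before $\chi$, Lemma 8 gives

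$$\mathbb E\,\psi(\pm y(D_\chi f))\ge0.15\,\iota_\chi\qquad(y\in\mathcal Y_\chi). \tag{9}$$

We use two standard facts (Ledoux & Talagrand, 1991). First, $L^p$ has type 2, so $\mathbb E\|\sum_i\zeta_iF_i\|_J\le C(\sum_i\|F_i\|_J^2)^{1/2}$. Second, by the contraction principle (their Corollary 3.17), applying $1$-Lipschitz maps that vanish at zero to the coordinates $t_i$ increases $\mathbb E\sup_t|\sum_i\zeta_it_i|$ by at most a constant factor.

Together they give, for weights $p_i\ge0$, signs $\sigma_i$, and random functions $D_i$ independent of the $\zeta_i$,

$$\mathbb E\sup_{y\in\mathcal Y_\chi}\Big|\sum_i\zeta_ip_i\psi(\sigma_iy(D_i))\Big|\le C\sqrt m\,\Big(\sum_ip_i^2\,\mathbb E\|D_i\|_{I^+}^2\Big)^{1/2}. \tag{10}$$

By Jensen's inequality, (10) persists when the $\psi$ terms are replaced by conditional means.

### C.2. A Good Event

Let $\Sigma_\chi$ be the set of sign vectors $(\operatorname{sgn}\langle\mu,\mathbf u_j\rangle)_{j\le k}$ for $\mu\in\mathbb R^2$, with $\operatorname{sgn}0=1$. It is known when $\chi$ is alerted, and it has at most $4k+1$ elements.

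**Lemma 9.** *With probability tending to one, the following hold for every tent $\chi$ and all possible histories of the $k$ paths at its alert time.*

1. *$R_{\chi,j}\le Ck^{1-\epsilon}$ for every $j$ and every continuation of its history.*
2. *$\sum_j\mathsf ER_{\chi,j}\le C_1k$.*
3. *For all $y\in\mathcal Y_\chi$ and $\sigma\in\Sigma_\chi$,*
$$\sum_j\mathsf E\,\psi(\sigma_jy(D_{\chi,j}))\ge0.15\sum_j\mathsf E\,\iota_{\chi,j}-0.01k.$$

*Proof.* If $f$ is replaced by $\varphi\in\mathcal H$, Cauchy–Schwarz gives $\omega_n(x)^2\le C\int_{x-12\lambda}^{x+12\lambda}(\varphi'/w)^2$. Since $p\ge2$, it follows that $\int_{\mathbb R}\omega_n^p\le C\lambda\|\varphi\|_{\mathcal H}^p$.

For an interval $Q$ of length $q\lambda$, the seminorm $N_Q=(|Q|^{-1}\int_Q\omega_n^p)^{1/p}$ of $f$ thus has Lipschitz constant at most $Cq^{-1/p}$ on $\mathcal H$, and its mean is at most $C$. Apply Gaussian concentration to all paths, all levels $n\le L$, and all intervals in $[-3k^3,3k^3]$ with endpoints in $\lambda_n\mathbb Z$. There are at most $e^{CL}$ cases. With probability tending to one, we obtain

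$$N_Q\le C(1+\sqrt L\,q^{-1/p})\quad\text{for all }Q\subset[-2k^3,2k^3]\text{ with }q\ge1. \tag{11}$$

Taking $Q=H^n(I^+)$ proves item 1, because $Lm^{-2/p}\le2k^{1-\epsilon}$.

*Levels $n>r$.* Fix one path and its history at the alert time. Let $t_0$ be the center of $I$, and put $\delta=mA^{-r}\le k^{-5}$.

Some plateau of level $n-r$ equals one at $t_0$ and is not yet revealed. It contributes to $H^n(t_0)$ an independent term, uniform on a grid of mesh at most $\lambda$ that fills $[-\lambda_{n-r},\lambda_{n-r}]$. Together with (P2), this shows that $H^n(t_0)$ lies in one of $O(1/\delta)$ consecutive level-$n$ cells $J_i$, with probabilities $p_i\le C\delta$.

Each point therefore belongs to $H^n(I^+)$ with probability at most $C\delta$. Hence $\mathsf ER_\chi^{p/2}\le CN_Q^p$ for an interval $Q$ of length comparable to $A^r\lambda$. By (11) this is bounded, which proves item 2.

For item 3, fix a sign and put

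$$W_i(y)=\mathsf E\big[\psi(\pm y(D_\chi f))\,\mathbf 1\{H^n(t_0)\in J_i\}\big]\in[0,p_i],$$

$$\Delta=\sup_{y\in\mathcal Y_\chi}\Big|\sum_i\big(W_i(y)-\mathbb EW_i(y)\big)\Big|,$$

with the cells taken half-open. The process $W_i$ depends only on the increments of $f$ within six cells of $J_i$. So the $W_i$ are independent within each residue class of $i$ modulo 13. Symmetrize each class and apply (10), with $D_i$ distributed as $D_\chi f$ given $H^n(t_0)\in J_i$. This gives $\mathbb E\Delta\le C\sqrt{m\delta}=o(1)$.

Changing the increments of $f$ on one of the $O(1/\delta)$ relevant cells changes $\Delta$ by at most $C\delta$. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb P(\Delta>0.01)\le e^{-ck^5}$.

By (P3), only $O(1)$ bumps per level matter, and each has at most $A^L$ outcomes. The number of relevant choices of path, tent, sign and history is therefore at most $e^{CL^2}\le e^{Ck^4}$. A union bound, (9), and summation over the paths prove item 3.

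*Levels $n\le r$.* There are $k^{O(1)}$ such tents. Their alert histories are empty and $\Sigma_\chi=\{(1,\dots,1)\}$, so the summands are independent and identically distributed in $j$.

The summands in item 2 have bounded moments of all orders. Their sum thus exceeds its mean by $k$ with probability $O(k^{-s})$ for every $s$. In item 3, symmetrization and (10) bound the expected uniform deviation by $C\sqrt{mk}=o(k)$, and bounded differences gives failure probability at most $e^{-ck}$. A union bound completes the proof. ∎

### C.3. Selection and Induction

**Lemma 10.** *Let $\xi_1,\dots,\xi_k$ be independent and finitely valued. For each of $k^{O(1)}$ indices $\alpha$, let $X_j^\alpha=X_j^\alpha(\xi_j)$ be vectors in a normed space with*

$$\|X_j^\alpha\|\le b_\alpha,\qquad\mathbb E\Big\|\sum_j\zeta_jX_j^\alpha\Big\|\le b_\alpha.$$

*Then some outcome satisfies $\|\sum_j(X_j^\alpha-\mathbb EX_j^\alpha)\|\le Cb_\alpha\log k$ for all $\alpha$. If the $\xi_j$ are signs with means $a_j\in[-1/2,1/2]$, and $z_j\in\mathbb R^2$ have norm at most one, we can also require $|\sum_j(\xi_j-a_j)z_j|\le C$.*

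*Proof.* Each centered sum $S^\alpha$ has $\mathbb E\|S^\alpha\|\le Cb_\alpha$ by symmetrization. A sum $S$ of independent centered vectors of norm at most $b$ satisfies $(\mathbb E\|S\|^q)^{1/q}\le Cq(\mathbb E\|S\|+b)$ for $q\ge2$ (Ledoux & Talagrand, 1991, Theorem 6.20). Taking $q=\log k$ gives $\mathbb E\max_\alpha\|S^\alpha\|/b_\alpha\le C\log k$, which proves the first claim.

For signs, $X_j^\alpha-\mathbb EX_j^\alpha=(\xi_j-a_j)\bar X_j^\alpha$, where

$$\bar X_j^\alpha=\tfrac12\big(X_j^\alpha(1)-X_j^\alpha(-1)\big)=\mathbb E\Big[\frac{\xi_jX_j^\alpha}{1+a_j\xi_j}\Big].$$

Jensen's inequality and contraction give $\mathbb E\|\sum_j\zeta_j\bar X_j^\alpha\|\le2b_\alpha$. By Gaussian concentration, the convex set

$$\Big\{(x,z)\in\mathbb R^k\times\mathbb R^2:\ |z|\le C,\ \Big\|\sum_jx_j\bar X_j^\alpha\Big\|\le Cb_\alpha\log k\ \text{ for all }\alpha\Big\}$$

contains a convex body $\mathcal K$ of Gaussian measure at least $1/2$.

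We use the following form of Banaszczyk's theorem (Bansal et al., 2017, Theorem 1.6). If subsets of the Euclidean unit ball each contain $0$ in their convex hull, then one can choose a vector from each so that the sum lies in $C\mathcal K$, with $C$ absolute. Apply this to the two-point sets $\{(\pm1-a_j)(\mathbf e_j,z_j)/3\}$, where $\mathbf e_j$ is the $j$th coordinate vector. ∎

Fix the Brownian paths on the event of Lemma 9, with all $\beta_j\in[3/4,5/4]$. When Algorithm 1 processes a bump of level $n$, it applies Lemma 10 to three kinds of sums. In the first two, $\chi$ ranges over the alerted tents that come later in the order and are such that the bump is near $I^+$.

- **Roughness.** $X_j$ is the updated forecast of $R_{\chi,j}$, and $b=Ck^{1-\epsilon/2}$.
- **Effects.** For each $\sigma\in\Sigma_\chi$, $X_j$ is the updated forecast of $y\mapsto\psi(\sigma_jy(D_{\chi,j}))$, in the supremum norm on $\mathcal Y_\chi$, and $b=C\sqrt{mk}$.
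- **Residual.** For each level-$n$ cell $J\subset[-k^3,k^3]$ that the bump is near, $X_j$ is the change in $\beta_j\mathsf E[f_j\circ h_j]$, in the norm $\|\cdot\|_J$, and $b=C\sqrt k$.

Alerted tents have level at most $n+r$, so there are $k^{O(1)}$ sums.

**Step 1: roughness stays bounded.** We claim that every alerted tent always satisfies

$$\sum_j\mathsf ER_{\chi,j}\le2C_1k. \tag{12}$$

Suppose this holds before the current bump. The laws in Algorithm 1 change each path's outcome probabilities by factors in $[1-\eta,1+\eta]$. The stated values of $b$ are then valid:

- for roughness, by (12) and item 1 of Lemma 9;
- for effects, by (10), (12) and Lemma 7;
- for the residual, by type 2, Lemma 7, and (12) for a level-$n$ tent covering $J$.

By (P3), only $O(r)=O(\log k)$ bumps change the forecasts for a given tent between its alert and its turn. Each multiplies the sum in (12) by at most $1+\eta$ and adds at most $Ck^{1-\epsilon/2}\log k$. Starting from item 2 of Lemma 9, the sum stays below $C_1k+o(k)$. This closes the induction.

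Each of these bumps also changes the sum on the left of item 3 by at most $\eta k+C\sqrt{mk}\log k$. Its total change is therefore $o(k)$, uniformly in $y$ and $\sigma$.

**Step 2: almost all switches stay on.** Let $u_j$ be the derivative of the revealed tent terms of $h_j$. On either cell of a tent $\chi$, revealing it adds $\pm\iota_{\chi,j}s_{\chi,j}/m$ to $u_j$, where the sign $\pm$ is common to all $j$.

At that moment $u_j$ differs from the corresponding coordinate of $\mathbf u_j$ by at most $2(r+1)/m$. Since $|\sum_js_{\chi,j}z_j|\le C$, the sum $\sum_ju_j^2$ increases by at most

$$\frac{2C}m+\frac{4(r+1)k}{m^2}+\frac k{m^2}\le\frac{C'k\log k}{m^2}.$$

Almost every point is covered by at most two tents per level. Throughout the algorithm, therefore,

$$\sum_ju_j^2\le CLk\log k/m^2=o(k)\quad\text{almost everywhere}.$$

So at each alert, all but $o(k)$ paths have $\|\mathbf u_j\|_\infty\le1/8$. For these paths $\iota_{\chi,j}=1$ under every continuation, because $2r/m<1/8$. Item 3 of Lemma 9 and Step 1 now show that, when the turn of $\chi$ arrives,

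$$\sum_j\psi(\sigma_jy(D_{\chi,j}))\ge k/10\qquad(y\in\mathcal Y_\chi,\ \sigma\in\Sigma_\chi). \tag{13}$$

**Step 3: a tent cancels its share of the residual.** Put $K=\sqrt k\log^2k$. We claim that if $8G/K$ is admissible for $\chi$, then the minimum in (4) is at most $K/8$.

By the minimax theorem and linear programming duality, that minimum equals

$$\max_{\|y\|\le1}\Big[y(\chi G)-\eta\min_{\mu\in\mathbb R^2}\sum_j\big|\beta_jy(D_{\chi,j})+\langle\mu,z_j\rangle\big|\Big].$$

If $y(\chi G)\le K/8$, the bracket is at most $K/8$. Otherwise $y\in\mathcal Y_\chi$. For any $\mu$, take $\sigma_j=\operatorname{sgn}\langle\mu,\mathbf u_j\rangle$. Then $\sigma_j\langle\mu,z_j\rangle\ge0$, so

$$\big|\beta_jy(D_{\chi,j})+\langle\mu,z_j\rangle\big|\ge\tfrac\rho2\,\psi(\sigma_jy(D_{\chi,j})).$$

By (8) and (13), the bracket is at most $CK-\eta\rho k/20$. This is negative for large $k$, because $\eta\rho k=c\sqrt k\log^3k$.

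**Step 4: the residual shrinks with the scale.** Let $\Omega_n=[-k^2-10m\lambda_n,\ k^2+10m\lambda_n]$. We claim that after level $n$,

$$\|F\|_J\le K\quad\text{for every level-}n\text{ cell }J\text{ meeting }\Omega_n. \tag{14}$$

For $n=0$ we have $F=\mathsf E[Z\circ h]$, where $Z=\sum_j\beta_jf_j$. Given the endpoints $B_j(1)$, the process $\sum_j\beta_jB_j$ is $\|\beta\|_2$ times a Brownian bridge. Thus $Z/w$ is $\|\beta\|_2$ times a stationary Ornstein–Uhlenbeck process of variance one. With probability tending to one, $|Z|\le C\sqrt{k\log k}\,w$ on $[-k^3,k^3]$. Formula (7), with a plateau of level one, gives $|F|+|F'|\le C\sqrt{k\log k}\,w$ on the cells in question. This proves (14) for $n=0$.

Assume (14) for $n-1$, and let $G$ be the residual at that time. If a level-$n$ cell $J$ lies in $\Omega_{n-1}$, comparison with its parent cell gives

$$\lambda_n^{-1/2}|G|_J\le A^{1/2+1/p}K\le AK,\qquad\lambda_n^{1/2}|G'|_J\le A^{1/p-1/2}K=A^{-\epsilon/2}K.$$

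Now let $J$ meet $\Omega_n$. Four tents of level $n$ are near $J$, and each has $I^{++}\subset\Omega_{n-1}$. So $8G/K$ is admissible for each of them. These tents sum to one on $J$. After level $n$ we therefore have, on $J$,

$$F=\sum_\chi\Big(\chi G+\sum_ja_{\chi,j}\beta_jD_{\chi,j}\Big)+\mathcal E.$$

Here $\mathcal E$ is the sum of the centered residual changes from the $O(1)$ bumps near $J$, since plateaus have mean change zero. Step 3 and Lemma 10 give $\|F\|_J\le K/2+C\sqrt k\log k\le K$, which proves (14).

**Step 5: conclusion.** On a level-$L$ cell, $\sup_J|F|\le|F|_J+m\lambda_L|F'|_J$. So (14) gives $|F|\le mK\sqrt{\lambda_L}$ on $[-k^2,k^2]$.

With probability tending to one, every $B_j$ is $1/3$-Hölder with constant at most $k$. By (P2), the returned warps then satisfy

$$\Big|\sum_j\beta_jf_j\circ h_j-F\Big|\le Ck^2\lambda_L^{1/3}.$$

For $|t|>k^2$, all the points $\tau(h_j(t))$ lie within $e^{1-k^2}$ of the same endpoint of $[0,1]$, where $\sum_j\beta_jB_j$ vanishes. The sum is at most $Ck^2e^{-k^2/3}$ in absolute value there. Altogether,

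$$\Big\|\sum_j\beta_jf_j\circ h_j\Big\|_\infty\le k^{O(1)}\big(A^{-L/3}+e^{-k^2/3}\big)\le\tfrac12\exp(-k^{2-4\epsilon}).$$

Divide by $\beta_1$ and use the warps $\tau\circ h_j\circ h_1^{-1}\circ\tau^{-1}$, the first of which is the identity. The coefficients have absolute values in $[1/2,2]$. By (P1), the slopes and their reciprocals are at most $4e^{2/3}<8$. Since $\epsilon$ was arbitrarily small, Theorem 1(b) follows. ∎
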